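\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{example}{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The Limits of Proximal-Gradient Maps\\ in Trilevel and Multilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study convex trilevel problems whose middle objective $f+g$ is seen only through its proximal-gradient maps. We ask how accurately a deterministic method can minimize $f+g$ over a known, bounded solution set of the bottom layer, in the worst case over all dimensions. Suppose that $\nabla f$ is $L$-Lipschitz, $f+g$ is $M$-Lipschitz, and the smallest available step size is $\tau$. Then the best limiting error is $(\frac12+o(1))L\tau^2M^2$ as $\tau\to0$, however many larger step sizes are available. The averaging algorithm of Shafiei, Kungurtsev and Marecek can have an error of order $\tau M^2$, whereas an iteration that shifts the argument of the map attains the optimum. If $\nabla g$ is Lipschitz too, a single step size still leaves a positive error. With two fixed step sizes, the optimal error after $K$ calls is then of exact order $\sqrt{\log K/K}$, the logarithm included.
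\end{abstract}

\section{Introduction}

In a multilevel optimization problem, each objective is minimized over the solutions of the layer below it. When the layers are convex, it is attractive to represent each by a nonexpansive operator and to work with the operators alone. Shafiei, Kungurtsev and Marecek \cite{SKM,SKMc} do this for composite layers, using the proximal-gradient map.

The fixed points of this map are the global minimizers of the layer, which is all that the bottom layer requires. A middle layer, however, must be minimized over a set that may contain none of its fixed points. We determine how far any method built on these maps can go in that situation.

Section 1 describes the model and gives three examples. Section 2 identifies the accuracy attainable with a non-smooth middle layer. Section 3 contains our main result, the optimal rate for a smooth middle layer and two step sizes. Section 4 treats more layers.

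\subsection{The Problem}

Consider
\begin{equation}\label{prob}
\min_{x\in X^*}\omega(x),\qquad
X^*=\argmin_{x\in Y^*}\,[\phi:=f+g],\qquad
Y^*=\argmin_{x\in\RR^n}\,[\phi_1:=f_1+g_1].
\end{equation}
Here $f$ and $f_1$ are convex with $L$- and $L_1$-Lipschitz gradients, and $g,g_1$ are proper, lower semi-continuous and convex. The function $\omega$ is strongly convex with a Lipschitz gradient, and $X^*\neq\emptyset$. Let $x^*$ be the solution, $\phi^*=\phi(x^*)$ and $\phi_1^*=\phi_1(x^*)$. For $t\in(0,1/L]$ and $s\in(0,1/L_1]$, put
\[
T_t=\prox_{tg}\circ(I-t\nabla f),\qquad G_t=(I-T_t)/t,\qquad
W=\prox_{sg_1}\circ(I-s\nabla f_1).
\]
With $S$ a gradient step for $\omega$ and weights $\alpha_k,\beta_k\in[0,1]$, the algorithm of \cite{SKM} is
\begin{equation}\label{avg}
x^{k+1}=\alpha_kS(x^k)+(1-\alpha_k)\beta_kT_t(x^k)+(1-\alpha_k)(1-\beta_k)W(x^k).
\end{equation}
We allow much more general methods.

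\begin{defin}
Let $\cT\subseteq(0,1/L]$. A \emph{$\cT$-method} is a deterministic procedure that knows $\omega$, $f_1$, $g_1$ and the constants of the problem class. It learns about the middle layer only by calls $(x,t)\mapsto T_t(x)$, with $x\in\RR^n$ and $t\in\cT$ chosen adaptively. It returns a point $\hat x\in Y^*$, whose \emph{error} is $\phi(\hat x)-\phi^*$.

For a class $\mathcal P$ of problems of arbitrary dimension, $E_K(\mathcal P,\cT)$ is the infimum of the worst-case error over all $\cT$-methods that make at most $K$ calls.
\end{defin}

Fix $L,M,D>0$. We use two classes. In both, after a translation, $0\in Y^*\subseteq\{x:\|x\|\le D\}$.
\begin{itemize}
\item In the non-smooth class $\mathcal N$, the function $\phi$ is $M$-Lipschitz on $\RR^n$.
\item In the smooth class $\mathcal S$, the function $g$ also has an $L$-Lipschitz gradient, and $\|\nabla\phi(0)\|\le M$.
\end{itemize}
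In all our hard instances, $\phi_1$ is the indicator function of $Y^*$. Table~\ref{tab} lists the results.

\begin{table}[h]
\centering
\begin{tabular}{c|c|l|l}
Class & Step sizes & Optimal error & Result\\\hline
$\mathcal N$ & $\inf\cT=\tau>0$ & $\lim_KE_K=(\frac12+o(1))L\tau^2M^2$ as $\tau\to0$ & Theorem~\ref{thm:floor}\\
$\mathcal S$ & $\cT=\{t\}$ & $\lim_KE_K>0$ & Example~\ref{ex:one}\\
$\mathcal S$ & $\cT=\{a,b\}$, $a<b$ & $E_K=\Theta(\sqrt{\log K/K})$ & Theorem~\ref{thm:main}
\end{tabular}
\caption{Optimal worst-case errors of deterministic methods, over all dimensions.}\label{tab}
\end{table}

\subsection{Related Work}

Iteration \eqref{avg} extends BiG-SAM \cite{SS} and the hierarchical fixed-point methods of, e.g., \cite{Mou,Iid}. The published version \cite{SKM} states rates of convergence to $x^*$, including $\mathcal O(k^{-1/2})$ for the middle objective. The corrected version \cite{SKMc} withdraws them. It observes that, in the regime $\beta_k/\alpha_k\to\infty$, the limit solves a variational inequality for $I-T_t$ over $Y^*$, whose solution set can differ from $X^*$. It proves rates towards that limit: $\mathcal O(k^{-1/6})$ under error bounds, and $\mathcal O(k^{-1/2})$ for affine solution sets. This is the closest earlier work. We show that no other use of $T_t$ removes the discrepancy. Even with smooth data and a second step size, no bound $\mathcal O(K^{-1/2})$ holds uniformly over $\mathcal S$.

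In bilevel optimization, a non-smooth outer objective has been handled by Moreau smoothing \cite{SS} and by vanishing steps \cite{MS}. The lower bounds of \cite{ZCXZ} concern methods that receive gradients of both objectives, and they exploit an unknown set $Y^*$. In our model $Y^*$ is known, and gradients of $\phi$ would give the rate $\mathcal O(K^{-2})$ on $\mathcal S$ \cite{Nes}. A proximal map alone determines its function up to a constant (see \cite{Vil}), so the error floors below come from the composition of the two steps. We are not aware of earlier bounds of the kind in Table~\ref{tab}.

We borrow several tools. Iteration \eqref{shift} is of Arrow--Hurwicz type \cite{AHU}, and we treat $T_t$ as an inexact oracle in the spirit of \cite{DGN}. The upper bound of Section 3 uses the Frank--Wolfe method with errors \cite{Jag}, a binary tree of gradient differences similar to that of \cite{AFKT}, and an inversion step reminiscent of \cite{MPTD}. The lower bounds use resisting oracles \cite{NY,Nem} and smooth convex interpolation \cite{THG,Dro}.

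\subsection{Examples}

The first example shows that \eqref{avg} has a bias of first order in $t$.

\begin{example}\label{ex:bias}
Let $t=M=1\le D$, $\delta=1/(4D)$, $f=0$ and $g(x)=\max\{x_1/2,\,(1-\delta)x_1+\delta x_2\}$. Let $Y^*=\{\frac12\}\times[-D,D]$, $W=P_{Y^*}$, $\bar x=(\frac12,0)$ and $\omega=\frac12\|\cdot-\bar x\|^2$.

On the half-line $\{(z,0):z\le\frac12\}$ we have $T_1(z,0)=(z-\frac12,0)$. The half-line is also invariant under $W$, and under $S$ for steps at most $1$. Hence, for $x^0=\bar x$ and any weights, the only possible cluster point of \eqref{avg} in $Y^*$ is $\bar x$. Its error is $\frac14-\frac\delta2$. After rescaling, this is $tM^2(\frac14-\frac{tM}{8D})$.
\end{example}

The next two examples give pairs of planar problems with \emph{identical} maps. They therefore apply also to randomized methods and to infinitely many calls.

\begin{example}\label{ex:l1}
Let $g=m\|\cdot\|_1$ on $\RR^2$ with $m>0$, let $0<\tau\le1/L$, and put $r=\tau m$. Write $[z]_\alpha^\beta$ for the projection of $z$ onto $[\alpha,\beta]$. Define $F_1,F_2$ by
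\[
F_1'(z)=L[z]_0^{r/2},\qquad F_2'(z)=L[z-r/2]_0^{r/2}.
\]
These derivatives agree outside $(0,r)$. For $z\in(0,r)$ and $t\in[\tau,1/L]$, the point $z-tF_i'(z)$ lies in $[0,tm]$, and soft thresholding sends it to $0$. Thus $f=F_1(x_1)+F_2(x_2)$ and $f=F_2(x_1)+F_1(x_2)$ have the same $T_t$ for all $t\in[\tau,1/L]$.

On $Y^*=\{x\ge0:x_1+x_2=r\}$, the unique minimizers are $(\frac r4,\frac{3r}4)$ and $(\frac{3r}4,\frac r4)$. Every point of $Y^*$ has error at least $L\tau^2m^2/16$ in one of the two problems.
\end{example}

\begin{example}\label{ex:one}
Fix $t\in(0,1/L]$. Let $Q(z)=\frac L4z^2+\frac M3z$ and $\lambda=(1-tL/2)^{-1}\in(1,2]$. A gradient step for $Q$ equals a proximal step for $\lambda Q$. Hence the pairs $(f,g)=(Q(x_1),\lambda Q(x_2))$ and $(f,g)=(Q(x_2),\lambda Q(x_1))$ have the same $T_t$.

With $Y^*=\{(z,-z):|z|\le D/2\}$, both problems lie in $\mathcal S$, and their minimizers are on opposite sides of the origin. So $E_K(\mathcal S,\{t\})$ is bounded away from zero.
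\end{example}

\subsection{Preliminaries}

The map $T_t$ is nonexpansive, and $y=T_t(x)$ if and only if
\begin{equation}\label{opt}
(x-y)/t-\nabla f(x)\in\partial g(y).
\end{equation}
We use three further standard facts.
\begin{itemize}
\item If $q\in\partial\phi(x)$, then $x=\prox_{tg}(x-t\nabla f(x)+tq)$, and so $\|G_t(x)\|\le\|q\|$.
\item By \eqref{opt}, convexity and the descent lemma, $y=T_t(x)$ satisfies
\begin{equation}\label{eps}
\phi(y)-\phi(u)\le\ip{G_t(x)}{y-u}+\tfrac L2\|x-y\|^2\qquad\forall u\in\RR^n.
\end{equation}
\item Let $\cD_h(x,x')=h(x)-h(x')-\ip{\nabla h(x')}{x-x'}$. If $h$ is convex with an $\ell$-Lipschitz gradient, then $\cD_h(x,x')\ge\|\nabla h(x)-\nabla h(x')\|^2/(2\ell)$, and $\nabla h$ is $1/\ell$-cocoercive \cite[Theorem 2.1.5]{Nes}.
\end{itemize}

\section{Accuracy Analysis for Trilevel Optimization Problems}

\subsection{Assumptions and the Algorithm}

In this section, $\phi$ is $M$-Lipschitz. We evaluate $T_t$ at a point shifted by the previous residual. Given $x^0\in\operatorname{dom}\phi_1$, $d^0=0$ and $\beta>0$, let
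\begin{equation}\label{shift}
d^{k+1}=(I-T_t)(x^k+d^k),\qquad x^{k+1}=W(x^k-\beta d^{k+1}).
\end{equation}
This iteration accesses the bottom layer only through $W$, and it needs no error bound.

\begin{prop}\label{prop:shift}
Let $r_0=\|x^0-x^*\|$ and $\bar x=\frac1K\sum_{k=0}^{K-1}x^k$. Then
\begin{align*}
\phi(\bar x)-\phi^*&\le\frac{Lt^2M^2}2+\frac{r_0^2}{2t\beta K}+\frac{\beta tM^2}2+\frac{tM^2}K,\\
\phi_1(\bar x)-\phi_1^*&\le\frac{\phi_1(x^0)-\phi_1^*}K+\frac{(r_0+K\beta tM)^2}{2sK}.
\end{align*}
For $\beta=K^{-2/3}$, all terms except $Lt^2M^2/2$ are $\mathcal O(K^{-1/3})$.
\end{prop}

\begin{proof}
We have $\|d^k\|\le tM$. Inequality \eqref{eps} for the bottom layer gives
\begin{equation}\label{fejer}
2s(\phi_1(x^{k+1})-\phi_1^*)+\|x^{k+1}-x^*\|^2\le\|x^k-\beta d^{k+1}-x^*\|^2.
\end{equation}
Hence $\|x^k-x^*\|\le r_0+k\beta tM$. Summing \eqref{fejer} and using convexity yields the second bound.

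Let $y^k=T_t(x^k+d^k)=x^k+d^k-d^{k+1}$. By \eqref{eps},
\[
t\big(\phi(y^k)-\phi^*-\tfrac12Lt^2M^2\big)\le\ip{d^{k+1}}{x^k-x^*}+\tfrac12\big(\|d^k\|^2-\|d^{k+1}\|^2\big).
\]
By \eqref{fejer}, the inner products for $k<K$ sum to at most $r_0^2/(2\beta)+K\beta t^2M^2/2$. The last terms have a non-positive sum. The average of the $y^k$ is $\bar x-d^K/K$, so convexity and Lipschitz continuity give the first bound.
\end{proof}

\subsection{The optimal error floor}

\begin{thm}\label{thm:floor}
Let $\cT\subseteq(0,1/L]$, $\tau=\inf\cT>0$ and $\epsilon=\tau M/D\le1$. Put $\theta=\min\{\frac13,\frac{\tau L}{1+\epsilon^2}\}$. Then
\[
\tfrac12\theta(1-\theta)^2\tau M^2\ \le\ \lim_{K\to\infty}E_K(\mathcal N,\cT)\ \le\ \tfrac12L\tau^2M^2 .
\]
The two sides differ by a factor of at most $27/4$. Their ratio tends to $1$ as $\tau\to0$ with $L,M,D$ fixed.
\end{thm}

\begin{proof}
The limit exists because $E_K$ is non-increasing. For the upper bound, apply Proposition~\ref{prop:shift} with $W=P_{Y^*}$, $x^0=0$ and $t\in\cT$ arbitrarily close to $\tau$.

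For the lower bound, rescale so that $\tau=M=1$. Then $\cT\subseteq[1,1/\theta]$ and $D=1/\epsilon$. Let $n\ge K+3$ and $Y^*=\{x:x_1=\theta,\ \|x-\theta e_1\|\le D\}$. For a unit vector $w\perp e_1$, put $q=\theta(e_1+\epsilon w)$ and
\[
f(x)=F(\ip{e_1+\epsilon w}{x}),\qquad g(x)=\max\{x_1,\ \theta x_1,\ \ip qx\},
\]
where $F'(z)=-\theta[1-z]_0^1$ and $F(1)=0$. Thus $g$ is the support function of the triangle $\Delta$ with vertices $e_1,\theta e_1,q$. The gradient of $f$ has Lipschitz constant $\theta(1+\epsilon^2)\le L$. The subgradients of $\phi$ lie in the convex hull of $\Delta\cup(\Delta-q)$, whose six generating points have norm at most $1$. So the problem is in $\mathcal N$.

Let $x\perp w$ and $t\in\cT$, so that $\nabla f(x)=-[1-x_1]_0^1\,q$. We claim that
\begin{equation}\label{blind}
T_t(x)=x-[x_1]_0^t\,e_1 .
\end{equation}
Call the right-hand side $y$ and check \eqref{opt}.
\begin{itemize}
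\item If $x_1\le0$, the vector in \eqref{opt} is $q$, which belongs to $\partial g(y)$.
\item If $0\le x_1\le1$, it is $x_1(e_1/t)+(1-x_1)q\in\Delta=\partial g(y)$.
\item If $1\le x_1\le t$, it is $(x_1/t)e_1\in\Delta=\partial g(y)$.
\item If $x_1\ge t$, it is $e_1\in\partial g(y)$.
\end{itemize}

Answer the $K$ calls of a method by \eqref{blind}, which does not involve $w$. Then choose $w$ orthogonal to $e_1$, to the queries and to the output $\hat x$. All answers are correct for this $w$, and $\phi(\hat x)=\theta+\frac\theta2(1-\theta)^2$. At the point $\theta e_1+(1-\theta)Dw\in Y^*$, the value of $\phi$ is $\theta$. This proves the lower bound.

The comparison of the two sides follows from $\tau L/3\le\theta\le1/3$ and the definition of $\theta$.
\end{proof}

Thus the first-order bias of Example~\ref{ex:bias} can be reduced to second order, and no further.

\section{Convergence Rate Analysis for Trilevel Optimization Problems}

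We now turn to the class $\mathcal S$ and fix step sizes $0<a<b\le1/L$. The letter $C$ denotes constants that depend only on $L,M,D,a,b$.

\subsection{Technical lemmas}

A call reveals $G_t(x)=\nabla f(x)+\nabla g(T_tx)$, in which the two gradients are taken at different points. Two calls with the same output let us cancel $\nabla g$.

\begin{lem}\label{lem:orbit}
Let $f,g$ be convex with $L$-Lipschitz gradients. Then $T_a$ is a bijection with a $C$-Lipschitz inverse. Put $R=T_a^{-1}\circ T_b$, $p=I-a\nabla f$ and $\gamma=(b-a)(2/L-a-b)>0$. Then
\begin{align}
\nabla f(Rx)-\nabla f(x)&=G_a(Rx)-G_b(x),\label{tele}\\
\|p(Rx)-p(Rx')\|^2&\le\|p(x)-p(x')\|^2-\gamma\|\nabla f(x)-\nabla f(x')\|^2.\label{contr}
\end{align}
All powers $R^k$, $k\ge0$, are $(1-aL)^{-1}$-Lipschitz.
\end{lem}

\begin{proof}
The map $p$ is a bijection with $(1-aL)\|x-x'\|\le\|p(x)-p(x')\|\le\|x-x'\|$, and $T_a^{-1}=p^{-1}\circ(I+a\nabla g)$. For $y=T_bx=T_aRx$ we have
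\[
x-b\nabla f(x)=y+b\nabla g(y),\qquad p(Rx)=y+a\nabla g(y),
\]
which gives \eqref{tele}. Let $\delta$ denote the difference between the quantities for $x$ and for $x'$. By monotonicity of $\nabla g$,
\[
\|\delta y+a\,\delta\nabla g\|^2\le\|\delta y+b\,\delta\nabla g\|^2
=\|\delta x-a\,\delta\nabla f\|^2-2(b-a)\ip{\delta x}{\delta\nabla f}+(b^2-a^2)\|\delta\nabla f\|^2 .
\]
Cocoercivity gives \eqref{contr}, and the last claim follows from \eqref{contr} and the bounds on $p$.
\end{proof}

\begin{lem}\label{lem:est}
Consider a problem in $\mathcal S$, points $y,y'\in Y^*$ and integers $1\le m\le N$ with $N\ge2$. With $Cm\log N$ calls to $T_a$ and $T_b$, one can estimate
\begin{enumerate}
\item[(a)] $\nabla\phi(y)$ within $C(m^{-1/2}+N^{-1})$, and
\item[(b)] $\nabla\phi(y)-\nabla\phi(y')$ within $C(\|y-y'\|m^{-1/2}+N^{-1})$.
\end{enumerate}
\end{lem}

\begin{proof}
Suppose first that $T_a^{-1}$ is available. By \eqref{tele}, $\mathcal O(m)$ evaluations give $\nabla f(R^kx)-\nabla f(x)$ for all $k<m$. Hence they give
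\[
\nabla f(x)-\nabla f(x')-\frac1m\sum_{k=0}^{m-1}\big(\nabla f(R^kx)-\nabla f(R^kx')\big).
\]
By \eqref{contr} and the Cauchy--Schwarz inequality, the average has norm at most $\|x-x'\|/\sqrt{\gamma m}$. So we can estimate any difference $\nabla f(x)-\nabla f(x')$ to this accuracy.

Take $x=T_a^{-1}y$ and $x'=T_a^{-1}y'$. Then
\[
\nabla\phi(y)=G_a(x)+\nabla f(y)-\nabla f(x),\qquad
\|x-y\|\le C\|y-T_ay\|\le C,\qquad \|x-x'\|\le C\|y-y'\|.
\]
Using the pair $(y,x)$ gives (a). Using the pairs $(y,y')$ and $(x,x')$ gives (b).

It remains to compute $\bar x=T_a^{-1}\bar y$ for a given $\bar y$. The function $\Psi(x)=\frac12\|x\|^2-af(x)-\ip{p(\bar x)}x$ is $(1-aL)$-strongly convex, has a $1$-Lipschitz gradient, and is minimized at $\bar x$. Let
\[
e=T_ax-\bar y=\prox_{ag}(p(x))-\prox_{ag}(p(\bar x)).
\]
Then $\ip{\nabla\Psi(x)}e\ge\|e\|^2$ and $\|\nabla\Psi(x)\|\le(1+aL)\|e\|\le2\|e\|$. Therefore $\Psi(x-e)\le\Psi(x)-\frac18\|\nabla\Psi(x)\|^2$, and the iteration $x\leftarrow x-e$ converges linearly. From a start within distance $C$ of $\bar x$, it reaches accuracy $N^{-3}$ in $C\log N$ calls.

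Such starts are available. Use $y$ for $T_a^{-1}y$, and use the current point for the next point of an orbit. Indeed, $\|R^{k+1}x-R^kx\|\le C\|Rx-x\|\le C$ at each of the four starting points above. Since the powers of $R$ are uniformly Lipschitz, the $k$th computed point is within $C(k+1)N^{-3}$ of the exact one. Since $G_a$ and $G_b$ are Lipschitz, the estimates change by at most $Cm^2N^{-3}\le C/N$.
\end{proof}

The next lemma inserts a hidden direction into given data. Its formula is a form of the interpolant in \cite{THG,Dro}.

\begin{lem}\label{lem:lift}
Let $h$ be convex with a $\frac14$-Lipschitz gradient, and let $x_0=0,x_1,\dots,x_l$ be points. Let $w$ be a unit vector orthogonal to all $x_i$ and all $\nabla h(x_i)$. Suppose that $(c_i-c_j)^2\le\frac12\cD_h(x_i,x_j)$ for all $i,j$. Then there is a convex $\hat h$ with a $1$-Lipschitz gradient such that
\[
\nabla\hat h(x_i)=\nabla h(x_i)+c_iw\quad\forall i,\qquad
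\hat h(Dw)-\hat h(0)\le\max_i\big\{Dc_i-\tfrac12\cD_h(0,x_i)\big\}.
\]
\end{lem}

\begin{proof}
Put $q_i=\nabla h(x_i)+c_iw$ and $\ell_i(x)=h(x_i)+\ip{q_i}{x-x_i}$. Then $\frac12\|q_i-q_j\|^2\le\frac12\cD_h(x_j,x_i)$. Define
\[
\hat h(x)=\min_q\max_i\big\{\ell_i(x)+\tfrac12\|q_i-q\|^2\big\}.
\]
This is the Moreau envelope of $\max_i\{\ell_i+\frac12\|q_i\|^2\}$, so it is convex with a $1$-Lipschitz gradient. Clearly $\hat h\ge\ell_j$. Since $\ell_i(x_j)=h(x_j)-\cD_h(x_j,x_i)$, the choice $q=q_j$ gives $\hat h(x_j)\le h(x_j)=\ell_j(x_j)$. Hence $\hat h(x_j)=h(x_j)$ and $\nabla\hat h(x_j)=q_j$. The choice $q=q_0$ at $x=Dw$ gives the last bound.
\end{proof}

\subsection{The Main Result}

\begin{thm}\label{thm:main}
Let $0<a<b\le1/L$. There are $c,C>0$, depending only on $L,M,D,a,b$, such that
\[
c\sqrt{\frac{\log K}K}\ \le\ E_K(\mathcal S,\{a,b\})\ \le\ C\sqrt{\frac{\log K}K}\qquad\forall K\ge2 .
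\]
The lower bound uses problems of dimension $\mathcal O(K)$.
\end{thm}

\begin{proof}[Proof of the upper bound]
Starting from $y^1=0$, run $N\ge2$ Frank--Wolfe steps
\[
v^k\in\argmin_{v\in Y^*}\ip{\hat q^k}v,\qquad y^{k+1}=y^k+\tfrac2{k+1}(v^k-y^k),
\]
where $\hat q^k$ is an estimate of $\nabla\phi(y^k)$. Let $2^j\le k<2^{j+1}$. If $k=2^j$, obtain $\hat q^k$ from Lemma~\ref{lem:est}(a) with $m=2^j$.

Otherwise, let $2^{j-l}$ be the largest power of two dividing $k$, so that $1\le l\le j$. Put $k'=k-2^{j-l}\ge2^j$. Obtain $\hat q^k$ by adding to $\hat q^{k'}$ the estimate of $\nabla\phi(y^k)-\nabla\phi(y^{k'})$ from Lemma~\ref{lem:est}(b), with $m=\lceil2^{j-3l/2}\rceil$.

Since $\|y^k-y^{k'}\|\le4D2^{-l}$, this adds an error of at most $C(2^{-j/2-l/4}+N^{-1})$. Along the chain $k,k',\dots,2^j$, the values of $l$ strictly decrease. Thus
\[
\|\hat q^k-\nabla\phi(y^k)\|\le C\big(2^{-j/2}+(j+1)/N\big)\le C/\sqrt k .
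\]
Exactly $2^{l-1}$ indices $k$ share a given pair $(j,l)$. So the values of $m$ used for a given $j$ sum to at most
\[
2^j+\sum_{l=1}^j2^{l-1}(1+2^{j-3l/2})\le C2^j,
\]
and the whole run makes at most $CN\log N$ calls.

With $h_k=\phi(y^k)-\phi^*$, the descent lemma gives
\[
k(k+1)h_{k+1}\le(k-1)kh_k+4Dk\|\hat q^k-\nabla\phi(y^k)\|+16LD^2 .
\]
Summing yields $h_{N+1}\le C/\sqrt N$. For large $K$, take $N$ of order $K/\log K$. For the remaining $K$, return $0$, whose error is at most $MD$.
\end{proof}

The same method also resolves the top layer.

\begin{cor}\label{cor:top}
For a problem in $\mathcal S$, let $\hat x_N$ be the output when $\hat q^k$ is replaced by $\hat q^k+\sigma_N\nabla\omega(y^k)$ in the choice of $v^k$. If $\sigma_N\to0$ and $\sigma_N\sqrt N\to\infty$, then $\hat x_N\to x^*$ and $\phi(\hat x_N)-\phi^*=\mathcal O(\sigma_N)$.
\end{cor}

\begin{proof}
The argument above, applied to $\phi+\sigma_N\omega$, gives
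\[
\phi(\hat x_N)-\phi^*+\sigma_N(\omega(\hat x_N)-\omega(x^*))\le\mathcal O(N^{-1/2}).
\]
As $Y^*$ is compact, the rate follows. Moreover, every cluster point lies in $X^*$ and has $\omega\le\omega(x^*)$, so it equals $x^*$.
\end{proof}

\subsection{Proof of the lower bound}

The idea is to add a slope of order $N^{-1/2}$ in a hidden direction, with opposite signs in $f$ and $g$, so that it cancels in every answer. To detect it, a method must follow an orbit of $R$ accurately through $N$ stages. A determinant estimate shows that this takes order $N\log N$ calls.

By scaling, assume $L=1$. Since $E_K$ is non-increasing, we may assume that $K$ is large. Let $N=\lceil C_1K/\log K\rceil$, where $C_1$ is fixed in Step 3 and no constant $C$ depends on it. Put
\[
\mu=N^{-1},\qquad\rho=N^{-9/8}.
\]
Fix a method. We add the origin to its queries and evaluate both $T_a$ and $T_b$ at every query.

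\paragraph{Step 1: A scalar problem.}
Let $m=M/2$. Choose $0<\sigma\le(b-a)m/16$ such that $am/((b-a)(m+\sigma))$ is not an integer. For an $r>0$ chosen below, define convex functions $F,\Gamma$ on $\RR$ by
\[
F'(z)=[z/16]_0^\sigma+\mu z+\sqrt\mu\,[z]_{-r}^r,\qquad
\Gamma'(z)=m+\mu z+\sqrt\mu\,[z]_{-r}^r .
\]
For large $N$, both derivatives are $\frac18$-Lipschitz. Let $\psi_t$ be the proximal-gradient map of the pair $(F,\Gamma)$, and let $\varrho=\psi_a^{-1}\circ\psi_b$. These maps are increasing homeomorphisms of $\RR$.

At $\mu=0$ we have $\psi_t(z)=z-t(m+[z/16]_0^\sigma)$. Direct computation gives
\[
\varrho(0)=-(b-a)m,\qquad\psi_b\varrho^{-1-i}(0)=-am+i(b-a)(m+\sigma)\quad(i\ge0).
\]
By the choice of $\sigma$, some $j_0\le-1$ satisfies $\psi_b\varrho^{j_0}(0)<0<\psi_b\varrho^{j_0-1}(0)$. Fix $r$ so small that, at $\mu=0$,
\[
\varrho(3r)<-3r,\qquad\psi_b\varrho^{j_0}(2r)<-r,\qquad\psi_b\varrho^{j_0-1}(-2r)>r .
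\]
The maps and their inverses converge locally uniformly as $\mu\to0$. Hence these inequalities persist for large $N$.

For all integers $k\le N$, negative ones included, define
\[
I_k=\varrho^k([-2r,2r]),\qquad\tilde I_k=\varrho^k([-3r,3r]),\qquad J_k=\psi_b(I_k).
\]
Then $\psi_a(I_k)=J_{k-1}$. Each of the three families consists of disjoint intervals that move left as $k$ increases. No $J_k$ meets $[-r,r]$, and $J_0\subset(-\infty,-r)$.

The map $\varrho^{-k}$ is $C$-Lipschitz on $\tilde I_k$. For $k\le0$, this follows from Lemma~\ref{lem:orbit}. For $k\ge1$, write $\varrho^{-1}=\psi_b^{-1}\psi_a$, where $\psi_a$ is nonexpansive and $\psi_b^{-1}$ is $2$-Lipschitz. For $l\ge1$, both $\tilde I_l$ and $\psi_b(\tilde I_l)$ lie in $(-\infty,-r)$, where $F''=\Gamma''=\mu$. So $\psi_b^{-1}$ is $\frac{1+\mu}{1-\mu}$-Lipschitz on $\psi_b(\tilde I_l)$, and the total constant is at most $2(\frac{1+\mu}{1-\mu})^N\le C$.

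Define $\chi(z)=[2-|\varrho^{-k}(z)|/r]_0^1$ on each $I_k$, and $\chi=0$ elsewhere. Put $\tilde\chi=\chi\circ\psi_b^{-1}$. These functions are $C$-Lipschitz and vanish at the endpoints of the $I_k$ and the $J_k$, respectively. Moreover,
\begin{equation}\label{inv}
\chi=1\text{ on }[-r,r],\qquad\tilde\chi(\psi_t(z))=\chi(z)\quad(z\in I_k,\ t\in\{a,b\}).
\end{equation}

For $1\le k\le N$, both components of $\tilde I_k\setminus I_k$ have length at least $1/C$. We may therefore choose smooth functions $\kappa_k:\RR\to[0,1]$, equal to $1$ on $I_k$ and supported in $\tilde I_k$, with $|\kappa_k'|,|\kappa_k''|\le C$.

\paragraph{Step 2: A provisional problem.}
Let $d=N+3K+1$ and $V=\RR^d\times\RR^d$. Write $x=(z,v)\in\RR\times V$, and let $Y^*=\{(0,v):\|v\|\le D\}$. Put $H=\mathrm{diag}(\frac1{16}I,\frac18I)$ on $V$, and $B_t=(I+tH)^{-1}$.

We choose orthonormal vectors $e_1,e_2,\dots\in\RR^d$. Each defines an $H$-invariant plane $V_j=\RR e_j\times\RR e_j$ and a unit vector $h_j=(e_j,e_j)/\sqrt2\in V_j$. The first $N$ vectors are fixed in advance. The others are chosen during the run, as follows.

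We keep an orthonormal basis $u_{N+1},u_{N+2},\dots$ of the span $U$ of the $v$-parts of the queries. Whenever a query adds a vector $u_j$, we choose $e_j$ orthogonal to the earlier $e_i$ and such that $V_j\perp u_{N+1},\dots,u_j$. The value of $d$ leaves room for this. Let $N'\le N+K$ be the last index used, and set
\[
A=\tfrac1{16}I+\tfrac1{64}\sum_{N<j\le N'}(h_ju_j^\top+u_jh_j^\top).
\]
Both families are orthonormal, so $\frac1{32}I\preceq A\preceq\frac3{32}I$. The $j$th summand annihilates every query made before $u_j$ was added. Hence $Av$ is known when $v$ is queried.

Fix a smooth function $\zeta$ with $\zeta(\xi)=\xi$ on $[-1,1]$ and with $\zeta,\zeta',\zeta''$ bounded. We answer the calls according to
\[
f_0(z,v)=F(z)+\tfrac12\ip v{Av}+\rho\sum_{k=1}^N\kappa_k(z)\,\zeta(\ip{h_k}v),\qquad
g_0(z,v)=\Gamma(z)+\tfrac12\ip v{Hv}.
\]
Until Step 5, $T_t$ denotes the map of this pair.

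The $\kappa_k$ have disjoint supports, so the Hessian of the sum in $f_0$ has norm at most $C\rho\le\mu/2$. Thus $f_0$ and $g_0$ are convex with $\frac14$-Lipschitz gradients. For $h\in\{f_0,g_0\}$ and a constant $c_0>0$, we have
\begin{align}
\cD_h(x,x')&\ge\tfrac\mu4|z-z'|^2+\tfrac1{128}\|v-v'\|^2,\label{curv}\\
\cD_h(0,x)&\ge c_0\sqrt\mu\qquad\text{if }|z|\ge r\text{ or }\|v\|\ge\tfrac14 .\label{root}
\end{align}
For $|z|\ge r$, inequality \eqref{root} comes from the term $\sqrt\mu\,[z]_{-r}^r$, which contributes $\sqrt\mu\,r^2/2$.

For $z\in I_k$, the function $Q_k(v)=f_0(z,v)-F(z)$ does not depend on $z$, and
\[
T_t(z,v)=(\psi_t(z),\,T_t^k(v)),\qquad T_t^k:=B_t\circ(I-t\nabla Q_k).
\]
For fixed $v$, the first coordinate of $T_t(z,v)$ is strictly increasing in $z$. Consequently, for $k\le N$,
\begin{equation}\label{tube}
\text{the first coordinate of }T_t(z,v)\text{ lies in }\psi_t(I_k)\text{ if and only if }z\in I_k .
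\end{equation}
We call a query $x_i=(z_i,v_i)$ with $z_i\in I_k$, $k\le N$, a \emph{node of stage $k$}. It has two \emph{ports}: the point $T_a^k(v_i)$, with index $k-1$, and the point $T_b^k(v_i)$, with index $k$. Thus the index of a port names the interval $J_l$ that contains the first coordinate of the answer.

\paragraph{Step 3: Few stages are matched.}
Call $k\in\{1,\dots,N-1\}$ \emph{matched} if there are nodes $(z,v)$ of stage $k$ and $(z',v')$ of stage $k+1$ such that
\[
\|v\|,\|v'\|\le1,\qquad\|T_b^k(v)-T_a^{k+1}(v')\|\le N^{-5/4}.
\]
Let $\nu$ be the number of matched stages. We show that $\nu\le N/4$.

On $\RR^N\times U$, define the linear maps $\Lambda_t(\alpha,v)=B_t(v-tAv-t\sum_{k\le N}\alpha_kh_k)$. Let $\mathbf 1_k$ be the standard basis of $\RR^N$. Then $T_t^k(v)=\Lambda_t(\rho\mathbf 1_k,v)$ for $1\le k\le N$ and $v\in U$ with $\|v\|\le1$. Let $P$ be the orthogonal projection onto $V_1\oplus\dots\oplus V_{N'}$, and put
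\[
\mathcal M(\xi,\xi')=P(\Lambda_b\xi-\Lambda_a\xi').
\]
This is a map between Euclidean spaces of dimension $2N'$, and $\|\mathcal M\|\le3$.

Order the basis of $\RR^N\times U$ as $\mathbf 1_1,\dots,\mathbf 1_N,u_{N+1},\dots,u_{N'}$. For $j\le N$, the map $\Lambda_t$ sends the $j$th basis vector to $-tB_th_j\in V_j$. For $j>N$, we have $Au_j\in\frac1{64}h_j+\mathrm{span}(u_{N+1},\dots,u_j)$. So the image of the $j$th basis vector has component $-\frac t{64}B_th_j$ in $V_j$, and no component in any $V_i$ with $i>j$.

It follows that $\mathcal M$ is block triangular with $2\times2$ diagonal blocks. The determinant of each block has absolute value at least
\[
\frac{ab}{2\cdot64^2}\left|\frac1{(1+b/16)(1+a/8)}-\frac1{(1+b/8)(1+a/16)}\right|,
\]
which is positive because $a\neq b$. Thus $|\det\mathcal M|\ge C^{-N'}$.

Each matched $k$ supplies a vector $\xi_k=((\mathbf 1_k,v/\rho),(\mathbf 1_{k+1},v'/\rho))$ with $\|\mathcal M\xi_k\|\le N^{-1/8}$. The first components $\mathbf 1_k$ are orthonormal, so the Gram determinant of the $\xi_k$ is at least $1$. Complete them by an orthonormal basis of their orthogonal complement. Hadamard's inequality then gives $|\det\mathcal M|\le N^{-\nu/8}3^{2N'}$. Comparing the two bounds,
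\[
\nu\log N\le C(N+K).
\]
For $C_1$ large enough, and then $K$ large enough, this implies $\nu\le N/4$.

\paragraph{Step 4: No short path reaches stage $N$.}
Form a graph on the nodes. Whenever two nodes have ports with the same index, join them by an edge whose length is the distance between these ports. Call the nodes of stage $0$ with $\|v\|\le\frac14$ \emph{sources}. The origin is one of them. We claim that every path from a source to a node of stage $N$ is longer than $N^{-1/2}$.

Let $\Phi_k=T_b^k\circ(T_a^k)^{-1}$, which sends the first port of a node of stage $k$ to its second port. Use the norm $\|y\|_a=\|(I+aH)y\|$, which lies between $\|y\|$ and $\frac98\|y\|$. Since $(I+aH)T_a^k=I-a\nabla Q_k$, inequality \eqref{contr} says that $\Phi_k$ is nonexpansive in this norm. Also $\|T_t^k(0)\|\le\rho$, and hence $\|\Phi_k(0)\|_a\le3\rho$.

Suppose that some path from a source to stage $N$ has length at most $N^{-1/2}$. Fix $1\le k\le N-1$ and consider its first edge that reaches stage $k+1$. This edge joins two ports with index $k$, and all earlier nodes have stage at most $k$.

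Transport every port with index $l\le k$ by $\Phi_k\circ\dots\circ\Phi_{l+1}$, which is the identity if $l=k$. The two ports of an earlier node have the same image. An edge moves the image by at most $\frac98$ times its length, in the norm $\|\cdot\|_a$. The image for the source has norm at most $\frac9{32}+3N\rho$. Therefore both ports of our edge have Euclidean norm at most
\[
\tfrac9{32}+3N\rho+\tfrac98N^{-1/2}\le\tfrac13 .
\]
The inverses of $T_b^k$ and $T_a^{k+1}$ are $\frac32$-Lipschitz. So both endpoints of the edge satisfy $\|v\|\le\frac32(\frac13+\rho)\le1$.

If $k$ is not matched, the edge is therefore longer than $N^{-5/4}$. There are at least $N/2$ such $k$, and their edges are distinct. The path is thus longer than $N^{-1/4}/2>N^{-1/2}$, a contradiction.

\paragraph{Step 5: The hidden slope.}
Let $\mathrm{dist}(i)\in[0,\infty]$ be the graph distance from the node $x_i$ to the sources. Put $\eta=\eta_0N^{-1/2}$, where $\eta_0>0$ is a small constant, and define the weight
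\[
c_i=\eta\,\chi(z_i)\max\{0,\,1-\sqrt N\,\mathrm{dist}(i)\}\in[0,\eta].
\]
Queries that are not nodes get $c_i=0$. By Step 4, nodes of stage $N$ also have $c_i=0$.

We use two weighted lists. The first consists of the queries $x_i$, with weights $c_i$. The second consists of the answers $T_a(x_i)$ and $T_b(x_i)$, both with weight $c_i$, together with the origin, with weight $0$. We claim that two points $(z,v),(z',v')$ of the same list, with weights $c,c'$, satisfy
\begin{equation}\label{lip}
|c-c'|\le C\eta_0\big(\sqrt\mu\,|z-z'|+\|v-v'\|\big).
\end{equation}

Consider the first list. Two nodes of the same stage are joined by an edge of length at most $\|v-v'\|$, so \eqref{lip} follows from the Lipschitz continuity of $\chi$. In every other case, a point with positive weight has $z$ in some $I_k$ that does not contain $z'$. Its weight is then at most $\eta\chi(z)\le C\eta|z-z'|$.

In the second list, a point with positive weight has $z\in J_k$ for some $k\le N-1$. If $z'\in J_k$ too, then \eqref{tube} shows that $v$ and $v'$ are ports with index $k$. Their nodes are at graph distance at most $\|v-v'\|$, and \eqref{lip} follows from \eqref{inv} and the Lipschitz continuity of $\tilde\chi$. If $z'\notin J_k$, the weight is at most $\eta\tilde\chi(z)\le C\eta|z-z'|$. This proves \eqref{lip}.

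Choose a unit vector $w\in\{0\}\times V$ orthogonal to the output $\hat x$, to both lists, and to the gradients of $f_0$ on the first list and of $g_0$ on the second. The origin contributes no condition, and neither do its two answers, whose $v$-parts vanish. So there are at most $6K+1<2d$ conditions.

By \eqref{curv} and \eqref{lip}, Lemma~\ref{lem:lift} applies once $\eta_0$ is small. Apply it to $f_0$ on the first list, with the weights negated, and call the result $f$. Apply it to $g_0$ on the second list, and call the result $g$. For every query and $t\in\{a,b\}$,
\[
\nabla f(x_i)+\nabla g(T_tx_i)=\nabla f_0(x_i)-c_iw+\nabla g_0(T_tx_i)+c_iw=(x_i-T_tx_i)/t .
\]
By \eqref{opt}, all our answers are correct for $(f,g)$, so the method returns the same $\hat x$ on this problem. Moreover, $\nabla\phi(0)=(m,0)-\eta w$. Hence the problem lies in $\mathcal S$ for large $N$, and $\phi(\hat x)\ge\phi(0)$ by convexity.

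Finally, take $\eta_0\le c_0/(2D)$. A query with $|z|\le r$ and $\|v\|\le\frac14$ is a source and has weight $\eta$. Every other query satisfies \eqref{root}. Lemma~\ref{lem:lift} therefore gives $f(Dw)\le f(0)-\eta D$. In the second list, each point with positive weight has $|z|>r$, so \eqref{root} and Lemma~\ref{lem:lift} give $g(Dw)\le g(0)$. Since $Dw\in Y^*$,
\[
\phi(\hat x)-\phi^*\ge\eta D=\eta_0DN^{-1/2}\ge c\sqrt{\log K/K}.
\]
The dimension is $2d+1=\mathcal O(K)$, and the proof of Theorem~\ref{thm:main} is complete.\qed

\section{An Extension to Multilevel Optimization Problems}

Let $X_0^*=\RR^n$ and $X_i^*=\argmin_{X_{i-1}^*}\phi_i$, with composite objectives $\phi_i$. Suppose that the layers below some layer $i\ge2$ are known. Then Theorems~\ref{thm:floor} and~\ref{thm:main} hold for layer $i$, with $X_{i-1}^*$ in place of $Y^*$. Indeed, the upper bounds use only this set, and for the lower bounds one takes $\phi_2=\dots=\phi_{i-1}=0$.

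The layers above can fare much worse: their error need not shrink with the step size.

\begin{cor}
Let $0<\tau\le1/L$ and $m,D>0$. There are two multilevel problems in $\RR^3$ with the following properties. They differ only in the smooth part of the second layer, and the proximal-gradient maps of that layer agree for all $t\in[\tau,1/L]$. The set $X_1^*$ has diameter at most $D+2\tau m$, and $\phi_3(x)=x_3$. The optimal values of the third layer differ by $D/2$, and the solutions are at least $D/2$ apart.
\end{cor}

\begin{proof}
Use the two middle objectives of Example~\ref{ex:l1}, which do not depend on $x_3$, and let $X_1^*=\{(\xi r,(1-\xi)r,\xi D):0\le\xi\le1\}$. Then $X_2^*$ is the single point with $\xi=\frac14$ in one problem, and with $\xi=\frac34$ in the other.
\end{proof}

\section{Conclusion}

We have quantified the cost of replacing a composite middle layer by its proximal-gradient maps, for deterministic methods and a known, bounded set $Y^*$. For Lipschitz objectives, steps no smaller than $\tau$ leave an error asymptotic to $\frac12L\tau^2M^2$, and a shifted iteration attains it. For smooth objectives and two fixed step sizes, the optimal rate is $\Theta(\sqrt{\log K/K})$.

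The lower bounds in both theorems use a dimension that grows with $K$. We have not determined the optimal smooth rate in fixed dimension, for randomized methods, or with three or more step sizes. The upper bound of Theorem~\ref{thm:main} remains valid in each of these cases.

\begin{thebibliography}{99}
\bibitem{AHU} Arrow, K.J., Hurwicz, L., Uzawa, H.: Studies in Linear and Non-Linear Programming. Stanford University Press (1958)
\bibitem{AFKT} Asi, H., Feldman, V., Koren, T., Talwar, K.: Private stochastic convex optimization: optimal rates in $\ell_1$ geometry. Proc. ICML (2021)
\bibitem{DGN} Devolder, O., Glineur, F., Nesterov, Y.: First-order methods of smooth convex optimization with inexact oracle. Math. Program. 146, 37--75 (2014)
\bibitem{Dro} Drori, Y.: The exact information-based complexity of smooth convex minimization. J. Complexity 39, 1--16 (2017)
\bibitem{Iid} Iiduka, H.: Iterative algorithm for solving triple-hierarchical constrained optimization problem. J. Optim. Theory Appl. 148, 580--592 (2011)
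\bibitem{Jag} Jaggi, M.: Revisiting Frank--Wolfe: projection-free sparse convex optimization. Proc. ICML (2013)
\bibitem{MPTD} Maddison, C.J., Paulin, D., Teh, Y.W., Doucet, A.: Dual space preconditioning for gradient descent. SIAM J. Optim. 31, 991--1016 (2021)
\bibitem{MS} Merchav, R., Sabach, S.: Convex bi-level optimization problems with nonsmooth outer objective function. SIAM J. Optim. 33, 3114--3142 (2023)
\bibitem{Mou} Moudafi, A.: Krasnoselski--Mann iteration for hierarchical fixed-point problems. Inverse Probl. 23, 1635--1640 (2007)
\bibitem{Nem} Nemirovsky, A.S.: Information-based complexity of linear operator equations. J. Complexity 8, 153--175 (1992)
\bibitem{NY} Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
\bibitem{Nes} Nesterov, Y.: Introductory Lectures on Convex Optimization. Kluwer (2004)
\bibitem{SS} Sabach, S., Shtern, S.: A first order method for solving convex bilevel optimization problems. SIAM J. Optim. 27, 640--660 (2017)
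\bibitem{SKM} Shafiei, A., Kungurtsev, V., Marecek, J.: Trilevel and multilevel optimization using monotone operator theory. Math. Methods Oper. Res. 99, 77--114 (2024)
\bibitem{SKMc} Shafiei, A., Kungurtsev, V., Marecek, J.: Trilevel and multilevel optimization using monotone operator theory. Corrected version, arXiv:2105.09407
\bibitem{THG} Taylor, A.B., Hendrickx, J.M., Glineur, F.: Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program. 161, 307--345 (2017)
\bibitem{Vil} Vilches, E.: Proximal determination of convex functions. arXiv:2007.03798 (2020)
\bibitem{ZCXZ} Zhang, H., Chen, L., Xu, J., Zhang, J.: Functionally constrained algorithm solves convex simple bilevel problems. arXiv:2409.06530 (2024)
\end{thebibliography}
\end{document}
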